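# The Accuracy-Communication-Privacy Trade-off in Distributed Stochastic Convex Optimization Is That of Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private stochastic convex optimization (DP-SCO) in dimension $d$, where $M$ clients each hold $N$ samples and upload $B$ bits to an untrusted server. Salgia, Pavlovic, Chi and Zhao (2025) gave an algorithm using $\tilde O(d^2)$ bits per client and stated that its accuracy requires $\Omega(d^2)$ bits. We show that $\tilde O(d)$ bits suffice under their assumptions, so the stated lower bound is false. We also determine the correct trade-off. For domain diameter $R$ and gradient noise $\sigma$, the minimax excess risk is

$$\tilde\Theta\left(R\min\left\{1,\ \sigma\sqrt{\frac{d}{MN\min\{B,\,d,\,N\varepsilon^2\}}}\right\}\right),$$

provided that $N\ge d$ and that $M\min\{B,d,N^2\varepsilon^2\}$ exceeds $d$ by a polylogarithmic factor. Each client sends a single message. Only the population loss must be convex, and it need not be smooth.

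## 1 Introduction

Suppose that $M$ clients, each with $N$ independent samples, wish to minimize a convex population loss

$$\mathcal L(x)=\mathbb E_z[\ell(x;z)]$$

over a convex compact set $\mathcal X\subset\mathbb R^d$. They talk through a server, and two constraints limit the accuracy they can reach.

**Communication cost.** Clients may upload $B$ bits each, on average. Estimating one mean vector at the centralized rate takes about $d$ bits per client. A nonsmooth convex function has many relevant gradients, so optimization could conceivably cost much more.

**Privacy.** The server is not trusted. Everything it sees must be $(\varepsilon,\delta)$-differentially private with respect to each sample.

**The three-way trade-off.** Salgia, Pavlovic, Chi and Zhao [20] posed the problem of treating both constraints together. Their cutting-plane algorithm, Charter, uploads $\tilde O(d^2)$ bits per client. For $N=\tilde\Omega(d)$ and $\varepsilon=\tilde O(d^{-1/2})$, their Theorem 2 bounds its excess risk by

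$$\tilde O\left(\frac{R\sigma+\sigma_f}{\sqrt{MN}}+\big(R(1+\sigma)+\sigma_f\big)\frac{\sqrt d}{N\varepsilon\sqrt M}\right),\tag{1}$$

where $\sigma_f$ measures the noise in function values. Their Theorem 1 states that every algorithm, private or not, has excess risk at least of order

$$R\min\left\{\frac{\sigma}{\sqrt N},\ \sqrt{\frac{\sigma^2d^2}{MNB}},\ \frac1{\sqrt d}\right\}.\tag{2}$$

This would make optimization $d$ times as expensive as mean estimation. We show that the two problems have the same trade-off.

### 1.1 Main results

Define

$$\alpha^\star:=\sqrt{\frac{d}{MN\min\{B,d,N\varepsilon^2\}}}.$$

- *The optimal trade-off.* Our algorithm, Relay, has excess risk $\tilde O(R\sigma\alpha^\star)$ in the range given in the abstract (Theorem 2), and Theorem 1 matches this. Compared with (1), communication falls by a factor of $d$, the privacy term scales with $\sigma$ instead of $1+\sigma$, and both $\sigma_f$ and the restriction $\varepsilon=\tilde O(d^{-1/2})$ disappear. The result disproves (2). It also covers budgets down to one bit per client, and the high-privacy range $N\varepsilon^2<d$ left open in [20].
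- *Efficient versions.* Theorem 2 places no limit on local computation. A polynomial-time version attains (1), without $\sigma_f$, using $\tilde O(d)$ bits per client. If the individual losses are convex and Lipschitz, one regularized empirical risk minimization per client attains the whole optimal curve, with no relation between $N$ and $d$ (Theorem 3).

### 1.2 Related work

**DP-SCO.** The centralized rate is due to Bassily et al. [5]. For convex Lipschitz losses and an untrusted server, Lowy and Razaviyayn [18] found the rate $1/\sqrt{MN}+\sqrt d/(N\varepsilon\sqrt M)$. Gao et al. [12] extended it to clients with different objectives. For nonsmooth losses, each of their clients uploads $\tilde O(\min\{\sqrt{MN},N\varepsilon\sqrt{M/d}\})$ vectors. The closest work to ours is [20].

**Communication-efficient algorithms.** Acharya et al. [1] study optimization when each stochastic gradient is separately compressed or privatized. In our setting one short message has to carry the benefit of $N$ samples. Chen, Kairouz and Özgür [9] showed for mean estimation that only the stricter of the two constraints matters. Our lower bound uses the Fisher information method, developed for communication in [3, 4] and for federated privacy in [2, 8]. Our contribution is on the achievability side.

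**Tools.** We use minibatch proximal steps [22], geometrically decreasing step sizes [11], follow-the-leader [14] and stability [6]. Rotating a vector at random, locating each coordinate and then refining it follows [16, 21]. Our privacy filter is a variant of the Lipschitz filters of [10, 15, 17], and sensitivity to deletions was used for private optimization in [13]. The new ingredient is Lemma 5, which bounds this sensitivity without convexity of the sample losses. Its proof controls adaptive bias through mutual information, an idea of Russo and Zou [19].

**Notation.** $C$ denotes absolute constants that may change between lines, and $\lesssim$ hides such constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm $\Lambda$ of Section 4.3. Norms are Euclidean, and $\mathrm{Proj}$ is the projection onto $\mathcal X$. A centered vector $X$ is $V$-sub-Gaussian if $\mathbb Ee^{\langle u,X\rangle}\le e^{V\|u\|^2/2}$ for all $u$.

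## 2 Problem Formulation

**Stochastic convex optimization.** The set $\mathcal X$ has diameter $R$. Client $m$ holds $N\ge2$ i.i.d. samples from an unknown law $\mathcal P_m$, independently of the other clients. It can evaluate a gradient estimate $g(x;z)$ at any point and any of its samples.

**Assumption 1.** The function $\mathcal L$ is convex. For every $m$ and $x\in\mathcal X$, the vector $\bar g_m(x)=\mathbb E_{z\sim\mathcal P_m}g(x;z)$ is a subgradient of $\mathcal L$ at $x$ with norm at most $1$. The noise $g(x;z)-\bar g_m(x)$ is $(\sigma^2/d)$-sub-Gaussian, where $\sigma>0$.

This is implied by Assumptions 1 and 2 of [20], and it makes $\mathcal L$ $1$-Lipschitz. For a fixed sample, $g(\cdot;z)$ need not be continuous, monotone or a gradient. We also consider the following common alternative.

**Assumption 2.** Each $\ell(\cdot;z)$ is convex and $1$-Lipschitz, and $\mathbb E_{z\sim\mathcal P_m}\ell(\cdot;z)=\mathcal L$ for every $m$. Under this assumption we set $\sigma=1$ in all formulas.

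**Accuracy.** The excess risk of an output $\hat x\in\mathcal X$ is $\mathcal L(\hat x)-\min_{\mathcal X}\mathcal L$, which never exceeds $R$. We write $\mathsf{ER}$ for its worst-case expectation.

**Communication cost.** We use the blackboard model, in which broadcasts by the server, including its random coins, are free. These coins and the bits written so far determine who writes next. The transcript $\Pi$ consists of the coins and all bits, and $\hat x$ is a function of $\Pi$. A protocol has cost at most $B$ if every run contains at most $MB$ uploaded bits.

**Differential privacy.** A protocol is $(\varepsilon,\delta)$-private if $\Pr(\Pi\in O)\le e^\varepsilon\Pr(\Pi'\in O)+\delta$ for all events $O$, whenever $\Pi$ and $\Pi'$ come from inputs that differ in one sample of one client. The definition in [20] is worded with one sample changing at every client at once. Their analysis of Charter verifies the per-client property just stated, and we compare under it.

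## 3 Lower Bound

**Theorem 1.** *Let $\mathcal X$ be a cube of diameter $R$, and let $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$. Under either assumption, every $(\varepsilon,\delta)$-private protocol of cost at most $B$ satisfies*

$$\mathsf{ER}\gtrsim R\min\{1,\ \sigma,\ \sigma\alpha^\star\}.$$

*For non-private protocols the same holds with $N\varepsilon^2$ omitted from $\alpha^\star$. If $MB\le d/8$, then every protocol has $\mathsf{ER}\ge R/4$.*

The proof is in Appendix A and allows arbitrary interaction.

**High-level proof idea.** Linear losses suffice. The samples, the bit budget and privacy bound the trace of the transcript's Fisher information by $O(MNd)$, $O(MNB)$ and $O(MN^2\varepsilon^2)$, respectively.

## 4 Algorithm

Charter has every client report a gradient at each of $\tilde O(d)$ points. In Relay, a client solves a regularized problem locally and reports a few bits about its solution. The reports must be essentially unbiased, since a common bias would not average out over the clients. They must also incur a privacy cost proportional to the number of bits sent, rather than to $d$.

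### 4.1 The proximal point method

For $x\in\mathcal X$ and $\eta>0$, the Moreau envelope is

$$\mathcal L_\eta(x)=\min_{y\in\mathcal X}\Big\{\mathcal L(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.$$

It is convex in $x$, nonincreasing in $\eta$, and at least $\mathcal L(x)-\eta/2$. Let $p$ be the minimizer, and put $w^\star=(x-p)/\eta$. Strong convexity gives, for $v\in\mathcal X$,

$$\Phi(v):=\|x-v\|^2+2\eta\big(\mathcal L(v)-\mathcal L_\eta(x)\big)\ \ge\ \|v-p\|^2,\qquad\Phi(p)=0.\tag{3}$$

Taking $v=x$ and using the Lipschitz property shows that $\|w^\star\|\le1$. The proximal point method moves from $x$ to $x-\eta w^\star$.

### 4.2 The Relay algorithm

> **Algorithm 1: Relay**
>
> 1. Choose any $\bar x_0\in\mathcal X$.
> 2. For $k=1,\dots,K$:
>    - Set $x_1=\bar x_{k-1}$.
>    - For $i=1,\dots,J$, obtain $\hat w$ from the estimation stage at $(x_i,\eta_k)$, using $m_0$ new clients, and set $x_{i+1}=\mathrm{Proj}(x_i-\eta_k\hat w)$.
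>    - Set $\bar x_k=\frac1J\sum_{i\le J}x_i$.
> 3. Return $\bar x_K$.

**The estimation stage.** Let $\psi_c(t)$ be $(t-c)/(4a)$ clipped to $[-1,1]$. A *query* is a pair $(u,c)$ of a unit vector and a real number. The client computes a value $\varphi(u,c)\in[-1,1]$ by a local rule given below. Using fresh randomness, it answers with a sign $\zeta\in\{\pm1\}$ of mean $\gamma\varphi(u,c)$.

The server draws a uniformly random orthonormal basis $u_1,\dots,u_d$. For each $j$, it does the following.

1. Start from the interval $[-1,-1+2^Da]$ and halve it $D$ times. Each time, collect $q$ answers to $(u_j,c)$, where $c$ is the midpoint. Keep the upper half if their sum is positive, and the lower half otherwise. Let $c_j$ be the final left endpoint.
2. Collect $q$ further answers $\zeta_{j1},\dots,\zeta_{jq}$ to $(u_j,c_j)$, and set $\hat w_j=c_j+\frac{4a}{\gamma q}\sum_l\zeta_{jl}$.

The estimate is $\hat w=\sum_j\hat w_ju_j$. The $d(D+1)q$ queries are assigned to clients in order, in consecutive blocks of $b$. A client can work out each of its queries from the preceding answers, so it sends one message of at most $b$ bits.

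**The local solver.** Let $n=\lfloor N/2\rfloor$, and group the samples into pairs $(z_{2i-1},z_{2i})$ for $i\in[n]$. For $y\in\mathcal X$, obtain $[y]$ by rounding $y$ to the lattice $(h/\sqrt d)\mathbb Z^d$ and projecting onto $\mathcal X$. Starting from $y_1=x$, compute for $t=1,\dots,T$

$$(G_t,G_t')=\frac1n\sum_{i\in[n]}\big(g([y_t];z_{2i-1}),\,g([y_t];z_{2i})\big)+s\,(\xi_t,\xi'_t),\qquad y_{t+1}=\mathrm{Proj}\Big(x-\frac\eta t\sum_{t'\le t}G_{t'}\Big).\tag{4}$$

Here $\xi_t,\xi_t'$ are independent standard Gaussian vectors. We call $(G_t,G_t')_{t\le T}$ the *trace*. It stays with the client, and it determines

$$W=\frac{x-y_{T+1}}\eta+\frac1T\sum_{t\le T}(G'_t-G_t).\tag{5}$$

The second term corrects the bias caused by reusing samples.

**The local rules.** There are three choices of $\varphi$.

- **(F) Filtered.** For $A\subseteq[n]$, run (4) with the average taken over $A$ only, an empty average being $0$. Let $\phi(A)$ be the expectation of $\psi_c(\langle u,W\rangle)$ over the Gaussian vectors. Set
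$$\varphi(u,c)=\max_{U\subseteq[n]}\ \min_{A\subseteq U}\ \big\{\phi(A)+\Delta|U\setminus A|-\Delta|[n]\setminus U|\big\}.\tag{6}$$
- **(C) Clipped.** Run (4) and (5) once, with every $g(\cdot;z)$ clipped to norm $G_{\rm clip}$. Call the result $W^{\rm clip}$, and set $\varphi(u,c)=\psi_c(\langle u,W^{\rm clip}\rangle)$.
- **(E) Empirical.** Let $Y$ minimize $\frac1N\sum_i\ell(y;z_i)+\|y-x\|^2/(2\eta)$ over $\mathcal X$. Set $\varphi(u,c)=\psi_c(\langle u,x-Y\rangle/\eta)$.

### 4.3 Setting the parameters

Let $B\ge1$, $\varepsilon\in(0,1]$ and $\delta,\delta_{\rm Err}\in(0,1)$. Put

$$H=\frac{32MNd\,(\sigma+1/\sigma)}{\varepsilon\,\delta\,\delta_{\rm Err}},\quad\Lambda=8\log H,\quad b=\min\{\lfloor B\rfloor,d\},\quad\chi=1+\frac dn,\quad\bar\varepsilon=\frac{\varepsilon}{\sqrt\chi}.$$

Each rule has a noise level $\nu$ and an attenuation $\gamma$.

- **(F):** With $\kappa=\min\{n,\max\{\sqrt n,\sqrt b/\bar\varepsilon\}\}$, set
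$$\nu=\frac{\sigma\kappa}n,\qquad\gamma=\min\Big\{\frac12,\frac{\bar\varepsilon\kappa}{120\Lambda\sqrt b}\Big\},\qquad\Delta=\frac{15\sqrt{\chi\Lambda}}\kappa.$$
- **(C):** $G_{\rm clip}=1+6\sigma\sqrt\Lambda$, $\ \nu=\max\{\sigma/\sqrt n,\ 4G_{\rm clip}\sqrt{d\Lambda}/(n\varepsilon)\}$ and $\gamma=1/2$.
- **(E):** $\nu=\max\{1/\sqrt N,\ \sqrt b/(N\varepsilon)\}$ and $\gamma=1/2$.

The remaining parameters are shared. Here $C_0$ is a sufficiently large absolute constant.

- **Estimation:** $r=C_0\Lambda\nu$, $\ a=r\sqrt{2\Lambda/d}$, $\ D=\max\{1,\lceil\log_2(2/a)\rceil\}$, $\ q=\lceil128\Lambda/\gamma^2\rceil$ and $m_0=\lceil d(D+1)q/b\rceil$.
- **Outer loop:** $K=\lceil2\log_2H\rceil$, $\ J=\lfloor M/(Km_0)\rfloor$ and $\eta_k=2^{-k}R/(\nu\sqrt J)$.
- **Solver:** $h=\eta/H^2$, $\ T=\lceil\nu^{-2}+16n^2\chi\Lambda\rceil$ and $s^2=T\nu^2/d$.

### 4.4 Performance guarantees

The risk bounds below hold on every convex compact domain of diameter $R$, both in expectation and with probability at least $1-\delta_{\rm Err}$.

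**Theorem 2.** *Let Assumption 1 hold, and suppose that*

$$M\min\{B,d,N^2\bar\varepsilon^2\}\ge Cd\Lambda^5.\tag{7}$$

*Then Relay with rule (F) has the following properties.*

- *It is $(\varepsilon,\delta)$-private.*
- *Each client sends at most one message, of at most $\min\{B,d\}$ bits.*
- *Its excess risk is at most*
$$C\Lambda^6R\sigma\sqrt{\frac d{MN\min\{B,d,N\bar\varepsilon^2\}}}.$$

*If $N\ge d$, then $\bar\varepsilon\ge\varepsilon/2$, so the excess risk is $\tilde O(R\sigma\alpha^\star)$.*

**Theorem 3.** *Suppose that $M\min\{B,d\}\ge Cd\Lambda^3$. In both cases below, Relay has the privacy and communication guarantees of Theorem 2.*

1. *Under Assumption 1 and with $B\ge d$, rule (C) has excess risk at most*
$$C\Lambda^6R\left(\frac\sigma{\sqrt{MN}}+\frac{(1+\sigma)\sqrt d}{N\varepsilon\sqrt M}\right).$$
*Each client uses $\mathrm{poly}(N,d,1/\sigma,\Lambda)$ gradient evaluations, projections and arithmetic operations.*
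2. *Under Assumption 2, rule (E) has excess risk at most $C\Lambda^5R\alpha^\star$.*

Both theorems are proved in Appendix B.

**Optimal accuracy-communication-privacy trade-off.** Condition (7) implies $\alpha^\star\le1$. For $N\ge d$ and $\delta\le\varepsilon^2/d$, Theorems 1 and 2 therefore give the minimax risk $\tilde\Theta(R\min\{1,\sigma\alpha^\star\})$. This also settles $\varepsilon>1$, because the algorithm with $\varepsilon=1$ already matches the non-private lower bound. Under Assumption 2, Theorem 3 is tight for all $N\ge2$.

**The side conditions.** By Theorem 1, nontrivial accuracy requires $MB\gtrsim d$, and for $\sigma\ge1$ it also requires $MN^2\varepsilon^2\gtrsim d$. The remaining part of (7) asks for polylogarithmically many clients. With fewer clients, each can simulate $L$ clients on disjoint parts of its data, provided $N\ge2L$. Taking $L=\lceil C\Lambda^3\rceil$ in Theorem 3 gives (1) with $\tilde O(d)$ bits for every $M$.

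**The bound (2) is false.** Take $\sigma=\varepsilon=1$, $M=N=B=d$ and $\delta=\delta_{\rm Err}=d^{-3}$. For large $d$, either theorem gives excess risk $\tilde O(R/d)$, whereas (2) asserts $\Omega(R/\sqrt d)$. Since (2) is also claimed without privacy, the contradiction does not depend on how privacy is defined.

The proof in [20] charges uploads for each of $\Omega(d)$ hidden gradient vectors, but a client can use those vectors without sending them. This is already visible, without privacy and for $\sigma=1$, in the folklore scheme that hands an SGD iterate and its running average from client to client. The difficulty in Theorem 2 is to handle privacy, small noise and small budgets together.

## 5 Discussions and Future Work

Up to logarithms, linear losses are the hardest instances in the range we cover. Four questions remain.

First, rule (F) ranges over all subsets of the sample pairs, and we do not know whether the whole curve is attainable in polynomial time under Assumption 1. Second, when $N<d$ and only Assumption 1 holds, the privacy term of Theorem 2 exceeds the lower bound by a factor of order $\sqrt{d/N}$. Third, Relay is sequential and may take $M$ rounds, whereas Charter takes $\tilde O(d)$.

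Finally, [20] remark that Charter extends to clients with different population losses. That setting lies outside their Assumption 2 and outside our assumptions, and we make no claim about it.

## A Proof of Theorem 1

Both appendices use the following fact. If $X$ is $V$-sub-Gaussian under a law $\pi$, then every law $\mu$ satisfies

$$\|\mathbb E_\mu X\|^2\le2V\,\mathrm{KL}(\mu\|\pi).\tag{8}$$

It follows by optimizing over $u$ in the Donsker–Varadhan bound $\langle u,\mathbb E_\mu X\rangle\le\mathrm{KL}(\mu\|\pi)+V\|u\|^2/2$.

### A.1 Constructing the instance

Let $\mathcal X=\frac R{2\sqrt d}[-1,1]^d$ and $\ell(x;z)=-\sigma\langle z,x\rangle/\sqrt d$, with $g$ its gradient. At every client, $z\in\{\pm1\}^d$ has independent coordinates and mean $\theta\in[-\tau,\tau]^d$, where $\tau\le\min\{1/2,1/\sigma\}$. Assumption 1 holds by Hoeffding's lemma, and Assumption 2 holds when $\sigma=1$. Writing $\hat x=\frac R{2\sqrt d}\hat y$, the excess risk is

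$$\frac{R\sigma}{2d}\big(\|\theta\|_1-\langle\theta,\hat y\rangle\big).\tag{9}$$

### A.2 Bounding the information in the transcript

Fix $\theta$. The score $s_{m,i}$ of sample $z_{m,i}$ has coordinates $(z_{m,i,j}-\theta_j)/(1-\theta_j^2)$. These are independent, centered, bounded by $2$, and of variance at most $4/3$. Put

$$S_m=\sum_is_{m,i},\qquad U_m(\Pi)=\mathbb E[S_m\mid\Pi],\qquad F_m=\mathbb E\|U_m\|^2.$$

Given the public coins, the probability of any bit string factors over the clients. The datasets are therefore independent given $\Pi$. For $m\ne m'$ this gives $\mathbb E\langle U_m,U_{m'}\rangle=\mathbb E\langle S_m,S_{m'}\rangle=0$, so $\mathbb E\|\sum_mU_m\|^2=\sum_mF_m$. We bound this sum in three ways.

*Samples.* Jensen's inequality gives $F_m\le4Nd/3$.

*Communication.* The vector $(S_1,\dots,S_M)$ is $4N$-sub-Gaussian. Applying (8) to the posterior given $\Pi$ yields $\sum_mF_m\le8N\,I(\text{data};\Pi)\le8NMB\log2$.

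*Privacy.* Let $\Pi'$ be the transcript after $z_{m,i}$ is replaced by an independent copy. Put $f(\cdot)=\langle s_{m,i},U_m(\cdot)\rangle$, so that $|f|\le4Nd$. Condition on the data and the copy, apply privacy to the positive and negative parts of $f$, and average. This gives

$$\mathbb Ef(\Pi)\le\mathbb Ef(\Pi')+(e^\varepsilon-1)\,\mathbb E|f(\Pi')|+8Nd\delta.$$

The transcript $\Pi'$ has the law of $\Pi$ and is independent of $s_{m,i}$. Hence $\mathbb Ef(\Pi')=0$ and $\mathbb Ef(\Pi')^2\le4F_m/3$. Summing over $i$ gives $F_m\le2N\varepsilon\sqrt{F_m}+8N^2d\delta$. Since $\delta\le\varepsilon^2/d$, it follows that $F_m\le20N^2\varepsilon^2$.

Altogether, $\sum_mF_m\le\bar I:=20MN\min\{B,d,N\varepsilon^2\}$.

### A.3 Establishing the final bound

Let $f_j(\theta)=\mathbb E_\theta\hat y_j$. Differentiating the likelihood gives $\partial_jf_j=\mathbb E[\hat y_j\sum_mU_{m,j}]$. Hence $\sum_j|\partial_jf_j|\le\sqrt{d\bar I}$.

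Draw $\theta$ uniformly from $[-\tau,\tau]^d$. Integration by parts gives

$$\mathbb E\langle\theta,\hat y\rangle=\sum_j\mathbb E\Big[\frac{\tau^2-\theta_j^2}2\,\partial_jf_j(\theta)\Big]\le\frac{\tau^2}2\sqrt{d\bar I}.$$

Also $\mathbb E\|\theta\|_1=d\tau/2$. With $\tau=\min\{1/2,\ 1/\sigma,\ \frac12\sqrt{d/\bar I}\}$, the mean of (9) is at least $R\sigma\tau/8$. This proves the first claim. Omitting the privacy bound proves the second.

For the last claim, let $\ell(x;z)=-\langle z,x\rangle/\sqrt d$, and let every sample equal one uniformly random $\theta\in\{\pm1\}^d$. Given $\theta$ there is no noise, so these instances are valid for every $\sigma$. By (8), $\mathbb E\langle\theta,\hat y\rangle\le\sqrt{2dMB\log2}\le d/2$. The expected excess risk is therefore at least $R/4$. ∎

## B Proofs of Theorems 2 and 3

Put $\beta=e^{-\Lambda}=H^{-8}$. Under rule (F) we have $\kappa\ge\min\{n,\sqrt b/\bar\varepsilon\}$, so $b\gamma^2\gtrsim\min\{b,n^2\bar\varepsilon^2\}/\Lambda^2$. The hypothesis of either theorem thus gives $Mb\gamma^2\ge Cd\Lambda^3$, with $C$ as large as we wish.

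The definitions also give

$$H\ge128,\quad\sqrt d/H\le\nu\le H^2,\quad a\ge1/H,\quad1/\gamma\le H,\quad\max\{D,K,\log T\}\le\Lambda.$$

Since $m_0\lesssim d\Lambda^2/(b\gamma^2)$, we obtain

$$J\ge2\qquad\text{and}\qquad J\gtrsim\frac{Mb\gamma^2}{d\Lambda^3}.\tag{10}$$

We will use the standard bound $\Pr(|\langle u,w\rangle|>\|w\|\sqrt{2\Lambda/d})\le2\beta$, for a uniformly random unit vector $u$ and a fixed $w$.

### B.1 Communication cost

The algorithm uses $KJm_0\le M$ clients. Each sends at most $b$ bits, in one message.

### B.2 Privacy

We use the following facts on zero-concentrated differential privacy (zCDP) from [7].

- An $\varepsilon_1$-DP mechanism is $\varepsilon_1^2/2$-zCDP.
- Adding $\mathcal N(0,s^2I)$ to a statistic of sensitivity $L$ is $L^2/(2s^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for all $\delta'>0$.

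In particular, $\varepsilon^2/(8\Lambda)$-zCDP implies $(\varepsilon,\delta/2)$-DP.

Fix a client and all other datasets. It suffices to prove that this client's message is private, since the rest of the transcript depends on its data only through that message.

Suppose that changing one sample changes $\varphi$ by at most $\Delta'$. Both answers have probability at least $1/4$, and these probabilities change by at most $\gamma\Delta'/2$. Each answer is therefore $2\gamma\Delta'$-DP. The whole message is $(\varepsilon,\delta/2)$-DP if

$$2\gamma\Delta'\le\frac\varepsilon{2\sqrt{b\Lambda}}.\tag{11}$$

**Lemma 1.** *The value (6) lies in $[-1,1]$, and changes by at most $2\Delta$ when one sample changes. It equals $\phi([n])$ whenever*

$$|\phi(A)-\phi([n])|\le\Delta\,|[n]\setminus A|\quad\text{for all }A\subseteq[n].\tag{12}$$

*Proof.* Choosing $A=U$ gives the upper bound $1$, and choosing $U=[n]$ gives the lower bound $-1$. Define

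$$\phi_1(U)=\min_{A\subseteq U}\{\phi(A)+\Delta|U\setminus A|\},\qquad\phi_2(V)=\max_{U\subseteq V}\{\phi_1(U)-\Delta|V\setminus U|\},$$

so that (6) is $\phi_2([n])$.

Let $V=[n]\setminus\{i\}$. Every candidate for $\phi_2(V)$ is a candidate for $\phi_2([n])$, with penalty larger by $\Delta$. Conversely, for any $U\subseteq[n]$, the set $U\setminus\{i\}$ is a candidate for $\phi_2(V)$ with no larger penalty, and $\phi_1(U\setminus\{i\})\ge\phi_1(U)-\Delta$. Hence $|\phi_2([n])-\phi_2(V)|\le\Delta$. Since $\phi_2(V)$ does not depend on pair $i$, the sensitivity bound follows.

Under (12), $\phi_1([n])=\phi([n])$, and $\phi_1(U)\le\phi(U)\le\phi([n])+\Delta|[n]\setminus U|$ for every $U$. Thus $\phi_2([n])=\phi([n])$. ∎

*Rule (F).* By Lemma 1 we may take $\Delta'=2\Delta$, and the choice of $\gamma$ gives (11).

*Rule (C).* The trace is a composition of $T$ Gaussian mechanisms of sensitivity $2G_{\rm clip}/n$. Its zCDP parameter is $2G_{\rm clip}^2d/(n\nu)^2\le\varepsilon^2/(8\Lambda)$. The message is a post-processing of the trace.

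*Rule (E).* Let $Y,Y'$ be the minimizers for neighboring datasets. Adding their two strong convexity inequalities gives $\|Y-Y'\|^2/\eta\le2\|Y-Y'\|/N$, so

$$\|Y-Y'\|\le2\eta/N.\tag{13}$$

Condition on the transcript before this client's estimation stage. Then $Y-Y'$ is fixed and the basis is fresh. Except with probability $2d\beta\le\delta/2$, every $j$ satisfies $|\langle u_j,Y-Y'\rangle|\le(2\eta/N)\sqrt{2\Lambda/d}$. For such a basis and this pair of datasets, all values $\varphi(u_j,c)$ differ by at most $\Delta'=1/(2Nr)$, which satisfies (11). Adding the exceptional probability gives $(\varepsilon,\delta)$-privacy.

### B.3 Accuracy

The *state* $S$ of a client is its dataset, together with its Gaussian vectors under rule (C). Call a rule *admissible* if, for each client, each $x\in\mathcal X$ and each $\eta\in\{\eta_1,\dots,\eta_K\}$, there is a random vector $W$, jointly distributed with $S$, with the following properties.

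- **(a)** $\mathbb E\|x-\eta W-v\|^2\le\Phi(v)+\eta^2r^2$ for all $v\in\mathcal X$.
- **(b)** $\mathbb E\|W-w^\star\|^2\le r^2$ and $\Pr(\|W-w^\star\|>r)\le\beta$.
- **(c)** For each fixed $(u,c)$, we have $\varphi(u,c)=\mathbb E[\psi_c(\langle u,W\rangle)\mid S]$ with probability at least $1-\beta$.

Steps 1 and 2 bound the risk of any admissible rule. Steps 3 to 5 show that our three rules are admissible.

#### Step 1: One estimation stage

**Lemma 2.** *Consider an admissible rule, and condition on everything before an estimation stage. Put $r_1=8a\sqrt d$. Let $Z=\hat w-w^\star$ if this vector has norm at most $r_1$, and let $Z=0$ otherwise. Then $\Pr(Z\ne\hat w-w^\star)\le dH^{-6}$, and for all $v\in\mathcal X$,*

$$\|p-v\|^2-2\eta\langle\mathbb EZ,p-v\rangle\le\Phi(v)+\eta^2r^2+C\eta Rr_1/H.\tag{14}$$

*Proof.* For each client $m$ in the stage, draw $W_m$ from its conditional law given $S_m$, with independent randomness. The pairs $(S_m,W_m)$ are independent of the basis. Fix $j$ and write $w_j^\star=\langle u_j,w^\star\rangle\in[-1,1]$. By (b),

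$$\Pr\big(|\langle u_j,W_m\rangle-w_j^\star|>a\big)\le3\beta.\tag{15}$$

All thresholds lie in the grid $\{-1+ia:0\le i\le2^D\}$, which has at most $4H+1$ points. Let $\mathcal G$ be the event that, for every client in the stage:

- the identity in (c) holds at $(u_j,c)$ for every grid point $c$;
- the event in (15) has conditional probability at most $1/10$ given $(S_m,u_j)$.

By (c) and Markov's inequality, $\Pr(\mathcal G^c)\le M(4H+31)\beta$.

*Size of the error.* On $\mathcal G$, a threshold $c\le w_j^\star-2a$ has $\varphi(u_j,c)\ge\frac9{10}\cdot\frac14-\frac1{10}=\frac18$. Likewise, a threshold $c\ge w_j^\star+2a$ has $\varphi(u_j,c)\le-\frac18$.

Given the states, the basis and earlier answers, the $q$ answers to a query are independent. By Hoeffding's inequality, their sum has the wrong sign at such a threshold with probability at most $e^{-q\gamma^2/128}\le\beta$. If this never happens, the left endpoint stays below $w_j^\star+2a$ and the right endpoint stays above $w_j^\star-2a$. The final interval has length $a$, so $|c_j-w_j^\star|\le3a$.

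Hoeffding's inequality also gives $|\frac1q\sum_l\zeta_{jl}|\le5\gamma/4$ except with probability $2\beta$. The total failure probability is at most $(M(4H+31)+D+2)\beta\le H^{-6}$. Outside these failures,

$$\mathcal G\text{ holds},\qquad|c_j-w_j^\star|\le3a,\qquad|\hat w_j-w_j^\star|\le8a.\tag{16}$$

A union bound over $j$ proves the first claim.

In all cases $|c_j-w_j^\star|\le4+2a$, so $|\hat w_j-w_j^\star|\le4+2a+4a/\gamma\le CaH$. Consequently $\|\mathbb EZ-\mathbb E(\hat w-w^\star)\|\le Cr_1/H$.

*Bias.* The client $m=m(j,l)$ that supplies $\zeta_{jl}$ is determined in advance. Put

$$X=c_j+4a\zeta_{jl}/\gamma,\qquad t=\langle u_j,W_m\rangle,\qquad t'=c_j+4a\psi_{c_j}(t).$$

Given the states, the basis and $c_j$, the conditional means of $X$ and $t'$ agree on $\mathcal G$. Elsewhere they differ by at most $8a$.

The number $t'$ is the projection of $t$ onto $[c_j-4a,c_j+4a]$. By (15) and (16), $\Pr(t'\ne t)\le2H^{-6}$. Moreover, $|t'-t|\le\|W_m-w^\star\|+4+2a$ always. Cauchy–Schwarz and (b) give

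$$\|\mathbb E[(X-t)u_j]\|\le8aH^{-6}+\sqrt2\,(r+4+2a)H^{-3}\le CaH^{-2}.$$

Since $\mathbb E[u_ju_j^\top]=I/d$, we have $\mathbb E[tu_j]=\mathbb EW_m/d$. Average over $l$ and sum over $j$. With $\bar w=\frac1{dq}\sum_{j,l}\mathbb EW_{m(j,l)}$, we obtain

$$\|\mathbb EZ-(\bar w-w^\star)\|\le Cr_1/H.$$

Finally, $x-\eta W_m-v=(p-v)-\eta(W_m-w^\star)$. Expanding (a) and dropping a square gives

$$\|p-v\|^2-2\eta\langle\mathbb EW_m-w^\star,p-v\rangle\le\Phi(v)+\eta^2r^2.$$

Average this over $m=m(j,l)$ and use $\|p-v\|\le R$ to get (14). ∎

#### Step 2: The outer loop

**Lemma 3.** *With an admissible rule, the excess risk of Relay is at most*

$$C\Lambda^5R\nu\sqrt{\frac d{Mb\gamma^2}},$$

*both in expectation and with probability at least $1-H^{-4}$.*

*Proof.* Consider phase $k$ and write $\eta=\eta_k$. Let $v$ be the minimizer defining $\mathcal L_{J\eta}(\bar x_{k-1})$. Let $p_i$ and $Z_i$ belong to step $i$, and let $\mathbb E_i$ condition on the past of that step. The variables $\omega_i=\langle\mathbb E_iZ_i-Z_i,p_i-v\rangle$ are martingale differences bounded by $2Rr_1$.

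Except with probability $MdH^{-6}$, no truncation occurs in Lemma 2 during the whole run. On that event, nonexpansiveness of the projection and (14) give

$$\|x_{i+1}-v\|^2\le\|p_i-v-\eta Z_i\|^2\le\|x_i-v\|^2+2\eta\big(\mathcal L(v)-\mathcal L_\eta(x_i)+\omega_i\big)+2\eta^2r_1^2+C\eta Rr_1/H.$$

By Azuma's inequality, $\sum_i\omega_i\le2Rr_1\sqrt{2J\Lambda}$ except with probability $\beta$. Sum over $i$, divide by $2\eta J$, and use convexity of $\mathcal L_\eta$ and the choice of $v$. This yields

$$\mathcal L_{\eta_k}(\bar x_k)\le\mathcal L_{J\eta_k}(\bar x_{k-1})+\eta_kr_1^2+CRr_1\sqrt{\Lambda/J}.$$

Since $J\ge2$, we have $\mathcal L_{J\eta_k}\le\mathcal L_{\eta_{k-1}}$ for $k\ge2$, so these inequalities telescope. Therefore

$$\mathcal L(\bar x_K)-\min\mathcal L\le\frac{R^2}{2J\eta_1}+2\eta_1r_1^2+CKRr_1\sqrt{\frac\Lambda J}+\frac{\eta_K}2\le\frac{C\Lambda^3R\nu}{\sqrt J}.$$

The last step uses $r_1\lesssim\Lambda^{3/2}\nu$ and $2^{-K}\le H^{-2}\le\nu^2$.

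The total failure probability is at most $MdH^{-6}+K\beta\le H^{-4}$. Failures contribute at most $RH^{-4}\le R\nu/\sqrt J$ to the expectation. Now apply (10). ∎

#### Step 3: The local solver

In Steps 3 and 4, Assumption 1 holds. Fix a client and write $\bar g=\bar g_m$.

Let $\mathcal N=\{[y]:y\in\mathcal X\}$. We have $\|[y]-y\|\le h$. Since $R/h\le2H^6\sqrt M$, we also have $|\mathcal N|\le(2+R\sqrt d/h)^d\le e^{d\Lambda}$.

For a $V$-sub-Gaussian vector $X$ of dimension at most $2d$, a union bound over a $1/2$-net of the sphere gives

$$\Pr\big(\|X\|^2>8V(4d+t)\big)\le e^{-t}.\tag{17}$$

**Lemma 4.** *With the parameters of rule (F) or (C), the unclipped vector $W$ in (5) satisfies (a) and (b).*

*Proof.* Put $f_t(y)=\langle G_t,y\rangle+\|y-x\|^2/(2\eta)$ and $\Gamma=\max_t\|G_t\|$. The point $y_{t+1}$ minimizes $f_1+\dots+f_t$ over $\mathcal X$. By induction, $\sum_tf_t(y_{t+1})\le\sum_tf_t(y_{T+1})$.

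From (4), $\|y_t-x\|\le\eta\Gamma$ and $\|y_{t+1}-y_t\|\le2\eta\Gamma/t$. By convexity, $f_t(y_t)-f_t(y_{t+1})\le4\eta\Gamma^2/t$. Combining these facts with the $(T/\eta)$-strong convexity of $\sum_tf_t$ gives, for all $v\in\mathcal X$,

$$\|y_{T+1}-v\|^2\le\|x-v\|^2+\frac1T\sum_t\big[2\eta\langle G_t,v-y_t\rangle-\|y_t-x\|^2\big]+\frac{8\eta^2\Gamma^2\log(eT)}T.$$

Write $G_t=\bar g([y_t])+e_t+s\xi_t$, and similarly for $G_t'$. Let $\bar E$ and $\bar E'$ be the averages over $t$ of $e_t+s\xi_t$ and $e'_t+s\xi'_t$. The subgradient inequality gives

$$\langle\bar g([y_t]),v-y_t\rangle\le\mathcal L(v)-\mathcal L(y_t)+2h,$$

and (3) gives $\Phi(y_t)\ge\|y_t-p\|^2$. Hence

$$\|y_{T+1}-v\|^2\le\Phi(v)+2\eta\langle\bar E,v-p\rangle+\eta^2\Xi,\tag{18}$$

where, with $\theta_t=(p-y_t)/\eta$,

$$\Xi=\underbrace{\frac1T\sum_t\Big[2\langle e_t,\theta_t\rangle-\frac{\|\theta_t\|^2}2\Big]}_{\Xi_1}+\underbrace{\frac1T\sum_t\Big[2s\langle\xi_t,\theta_t\rangle-\frac{\|\theta_t\|^2}2\Big]}_{\Xi_2}+\frac{4h}\eta+\frac{8\Gamma^2\log(eT)}T.$$

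Taking $v=p$ shows that $\|y_{T+1}-p\|^2\le\eta^2\Xi$. In particular, $\Xi\ge0$.

Let $Y=x-\eta W=y_{T+1}+\eta(\bar E-\bar E')$. Then

$$\|W-w^\star\|\le\sqrt\Xi+\|\bar E\|+\|\bar E'\|.\tag{19}$$

Expanding squares gives

$$\|Y-v\|^2=\|y_{T+1}-v\|^2+2\eta\langle\bar E-\bar E',p-v\rangle+\|Y-p\|^2-\|y_{T+1}-p\|^2.$$

When we substitute (18), the terms linear in $\bar E$ cancel:

$$\|Y-v\|^2\le\Phi(v)+2\eta\langle\bar E',v-p\rangle+\eta^2\big(\Xi+\|W-w^\star\|^2\big).\tag{20}$$

The points $y_t$ are independent of the even-numbered samples and of the $\xi'_t$. Hence $\mathbb E\bar E'=0$.

It remains to bound the last bracket. Fix $\lambda\ge1$, and recall that $\nu\ge\sigma/\sqrt n$. Each of the following fails with probability at most $e^{-2\lambda\Lambda}$.

- $\max_t\|(e_t,e_t')\|^2\le C\lambda\Lambda\nu^2$, by (17) and a union bound over $\mathcal N$.
- $\max_t\|s\xi_t\|^2\le C\lambda\Lambda T\nu^2$, by (17) and a union bound over $t$.
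- $\|\frac sT\sum_t(\xi_t,\xi_t')\|^2\le C\lambda\Lambda\nu^2$, by (17).
- $\Xi_2\le8\lambda\Lambda\nu^2/d$, by Markov's inequality. Indeed $\mathbb E\exp(T\Xi_2/(4s^2))=1$, because $\theta_t$ is determined before $\xi_t$ is drawn.

Also $\Xi_1\le2\max_t\|e_t\|^2$ and $h/\eta\le\nu^2$. Since $T\nu^2\ge1$, the first two events give $\Gamma^2\le C\lambda\Lambda T\nu^2$. Together with (19), we obtain

$$\Pr\big(\Xi+\|W-w^\star\|^2>C\lambda\Lambda^2\nu^2\big)\le e^{-\lambda\Lambda}\qquad\text{for all }\lambda\ge1.$$

Integrating bounds the mean of this quantity by $C\Lambda^2\nu^2$. For large $C_0$, this proves (b), and (20) proves (a). ∎

#### Step 4: Sensitivity to deletions

One sample can shift each empirical gradient by about $\sigma/n$. Comparing the two laws of the trace directly would therefore bound the change in $\phi$ only by about $\sqrt d/\kappa$. The next lemma removes the factor $\sqrt d$ when $n\gtrsim d$. The reason is that a fixed test of the trace sees only a small part of an isotropic perturbation.

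**Lemma 5.** *Under rule (F), for each fixed query, (12) holds with probability at least $1-\beta$.*

*Proof.* The quantity $\psi=\psi_c(\langle u,W\rangle)$ is a fixed function of the trace with values in $[-1,1]$. By Pinsker's inequality, its means under two laws $Q,Q'$ differ by at most $\sqrt{2\,\mathrm{KL}(Q\|Q')}$.

For $f:\mathcal N\to\mathbb R^{2d}$, let $Q[f]$ be the law of the trace when the sample average in (4) is replaced by $f([y_t])$. Put $V=\sigma^2/d$. The chain rule and the choice of $s$ give

$$\mathrm{KL}(Q[f]\,\|\,Q[f'])\le\frac T{2s^2}\max_{\mathcal N}\|f-f'\|^2,\qquad\frac{TV}{(ns)^2}=\frac1{\kappa^2}.\tag{21}$$

For $A\subseteq[n]$, define

$$e_A(y)=\sum_{i\in A}\big(g(y;z_{2i-1})-\bar g(y),\ g(y;z_{2i})-\bar g(y)\big).$$

For each $y$, this vector is $|A|V$-sub-Gaussian. Call $e_A$ *regular* if $\max_{\mathcal N}\|e_A\|^2\le16|A|Vn\chi\Lambda$. Apply (17) with $t=n+d\Lambda+2\Lambda$, noting that $4d+t\le2n\chi\Lambda$. A union bound over $A$ and $y$ shows that all $e_A$ are regular except with probability $e^{-2\Lambda}$.

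Fix $A$ with $k=n-|A|\ge1$. If $k>n/2$, then $\Delta k\ge2$ because $\kappa\le n$, and the inequality in (12) is trivial. So assume $k\le n/2$. We compare both $\phi(A)$ and $\phi([n])$ with

$$\phi^\circ=\mathbb E_{Q[f^\circ]}\psi,\qquad\text{where }f^\circ=(\bar g,\bar g)+e_A/n.$$

*Comparison with $\phi(A)$.* The average over $A$ differs from $f^\circ$ by $ke_A/(n(n-k))$. If $e_A$ is regular, the squared norm of this difference is at most $32k^2V\chi\Lambda/n^2$. By (21),

$$|\phi(A)-\phi^\circ|\le6k\sqrt{\chi\Lambda}/\kappa.\tag{22}$$

*Comparison with $\phi([n])$.* Condition on $e_A$. The function $e=e_{[n]\setminus A}$ is independent of it. Let $\pi$ be the law of $e$. Then

$$\phi([n])-\phi^\circ=F(e):=\mathbb E_{Q[f^\circ+e/n]}\psi-\mathbb E_{Q[f^\circ]}\psi.$$

Put $\omega=16k\chi\Lambda$. Since $n\le\kappa^2\le n^2$ and $T\ge16n^2\chi\Lambda$, every regular $e$ satisfies

$$\max_{\mathcal N}\Big\|\frac e{ns}\Big\|^2\le\frac\omega T\le\frac k{\kappa^2}\le1.\tag{23}$$

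Let $\mathcal E$ be the set of regular $e$ with $F(e)>9k\sqrt{\chi\Lambda}/\kappa$. Suppose, for a contradiction, that $\pi(\mathcal E)\ge\exp(-2k\Lambda)$.

Draw $e$ from $\mu=\pi(\cdot\mid\mathcal E)$, and then draw a trace from $Q[f^\circ+e/n]$. Let $\bar Q$ be the marginal law of this trace. Let $\mu_t$ be the posterior law of $e$ given the first $t-1$ entries.

By (21) and (23), the mutual information between $e$ and the trace is at most $\mathbb E_\mu\mathrm{KL}(Q[f^\circ+e/n]\,\|\,Q[f^\circ])\le\omega/2$. Therefore

$$\mathbb E\,\mathrm{KL}(\mu_t\|\pi)=\mathrm{KL}(\mu\|\pi)+I(e;\text{first }t-1\text{ entries})\le2k\Lambda+\omega/2.$$

The first $t-1$ entries determine $y_t$. Applying (8) conditionally on them gives

$$\mathbb E\big\|\mathbb E_{\mu_t}e([y_t])\big\|^2\le kV(4k\Lambda+\omega).\tag{24}$$

Next, let $X$ be any random vector with $\|X\|\le1$. Let $X'$ be an independent copy and $\xi$ an independent standard Gaussian vector. Bounding relative entropy by chi-square divergence, and using $\exp(z)\le1+z+z^2$ on $[-1,1]$, gives

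$$\mathrm{KL}(X+\xi\,\|\,\xi)\le\mathbb E\exp\langle X,X'\rangle-1\le\|\mathbb EX\|^2+\sup\|X\|^4.$$

Given the past, subtract $f^\circ([y_t])$ from entry $t$ and divide by $s$. Under $Q[f^\circ]$ the result has the law of $\xi$. Under $\bar Q$ it has the law of $X+\xi$, with $X=e([y_t])/(ns)$ and $e\sim\mu_t$. The chain rule, together with (21), (23) and (24), now gives

$$\mathrm{KL}(\bar Q\,\|\,Q[f^\circ])\le\frac{k(4k\Lambda+\omega)}{\kappa^2}+\frac{\omega^2}T\le\frac{k(4k\Lambda+2\omega)}{\kappa^2}\le\frac{36k^2\chi\Lambda}{\kappa^2}.$$

By Pinsker's inequality, $\mathbb E_\mu F\le\sqrt{72}\,k\sqrt{\chi\Lambda}/\kappa$. This contradicts the definition of $\mathcal E$, so $\pi(\mathcal E)<\exp(-2k\Lambda)$. The same argument applies to $-F$.

Combine this with (22) and take a union bound over $A$. Condition (12) fails with probability at most

$$e^{-2\Lambda}+\sum_{k\ge1}2n^ke^{-2k\Lambda}\le5ne^{-2\Lambda}\le\beta.\qquad∎$$

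#### Step 5: Putting it together

*Rule (F).* Lemma 4 gives (a) and (b). Lemmas 1 and 5 give (c). Since $\kappa^2\le\max\{n,b/\bar\varepsilon^2\}$,

$$\frac{\nu^2}{b\gamma^2}=\sigma^2\max\left\{\frac{4\kappa^2}{n^2b},\ \frac{(120\Lambda)^2}{n^2\bar\varepsilon^2}\right\}\lesssim\frac{\Lambda^2\sigma^2}{N\min\{B,d,N\bar\varepsilon^2\}}.$$

Lemma 3 and the inequality $H^{-4}\le\delta_{\rm Err}$ give the risk bound. If $N\ge d$, then $n\ge d/3$, so $\chi\le4$. This proves Theorem 2.

*Rule (C).* Let $W$ be the unclipped vector computed with the same Gaussian vectors. Lemma 4 gives (a) and (b). Apply (17) with $t=d\Lambda+\log N+\Lambda$, and take a union bound over the samples and $\mathcal N$. With probability at least $1-\beta$, all sample gradients on $\mathcal N$ have norm at most $G_{\rm clip}$. Then $W^{\rm clip}=W$, which gives (c). Lemma 3 with $b=d$ proves part 1 of Theorem 3. The local work is $T$ passes over the data and $O(T)$ projections.

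*Rule (E).* Take $W=(x-Y)/\eta$, so that (c) holds by definition. Let $\hat{\mathcal L}$ be the empirical loss. Strong convexity gives

$$\|Y-v\|^2\le\|x-v\|^2+2\eta\big(\hat{\mathcal L}(v)-\hat{\mathcal L}(Y)\big)-\|Y-x\|^2.$$

Exchanging each sample with an independent copy and using (13) gives $\mathbb E[\mathcal L(Y)-\hat{\mathcal L}(Y)]\le2\eta/N$. Hence

$$\mathbb E\|Y-v\|^2\le\Phi(v)-\mathbb E\Phi(Y)+4\eta^2/N.$$

Since $\Phi\ge0$, this proves (a). Taking $v=p$ and using (3) gives $\mathbb E\|W-w^\star\|^2\le2/N$. By (13) and McDiarmid's inequality, $\|W-w^\star\|\le\sqrt{2/N}+\sqrt{2\Lambda/N}\le r$ except with probability $\beta$. This proves (b).

Finally, $\nu^2/b=1/(N\min\{b,N\varepsilon^2\})$, so Lemma 3 proves part 2 of Theorem 3. ∎
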